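# A short convergence proof for a primal-dual interior-point filter method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich, Ulbrich, and Vicente (2004) proved that their primal-dual interior-point filter method drives the KKT residual to zero along a subsequence. They assumed bounded iterates, Lipschitz continuous derivatives along the trial steps, and uniformly bounded inverses of the Newton matrices. We give a short, self-contained proof for the same algorithm under these assumptions. It consists of one Taylor estimate, one induction showing that the trust-region parameter stays bounded away from zero, and a packing argument.

The proof also gives a stronger conclusion. Only finitely many points enter the filter, full Newton steps are eventually taken, and the whole sequence converges R-linearly with KKT residual tending to zero.

**Key words.** interior-point methods – filter – trust region – global convergence – linear convergence

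## 1. Introduction

The filter of Fletcher and Leyffer [4] accepts or rejects a trial point by comparing two measures of its quality with those of earlier iterates. Ulbrich, Ulbrich, and Vicente [9] built a primal-dual interior-point method on this device, using a measure $\theta$ of feasibility and centrality and a measure $\theta_g$ of optimality. Their main result [9, Corollary 1] states that, under boundedness, smoothness, and uniform nonsingularity assumptions, the iterates satisfy

$$\liminf_{k\to\infty}\ \big(\theta(w_k)+\theta_g(w_k)\big)=0. \tag{1}$$

The purpose of this paper is to prove (1) more simply.

The proof in [9] takes thirteen lemmas and two theorems. Following the SQP analysis of Fletcher, Gould, Leyffer, Toint, and Wächter [3], it treats finitely many and infinitely many filter updates separately. It then divides the second case according to whether restoration causes the updates. The division into finitely and infinitely many updates is also used by Fletcher, Leyffer, and Toint [5] and by Wächter and Biegler [10], whose analysis Xu and Shames [12] recently adapted to optimal control. Gonzaga, Karas, and Vanti [6] and Ribeiro, Karas, and Gonzaga [7] give abstract proofs for differently organized filter algorithms, which require an efficiency condition on the step to be verified separately. Silva, Ulbrich, Ulbrich, and Vicente [8] extend the convergence theory of [9] to other optimality measures and to inexact Hessians. We are not aware of an earlier simplification of the proof of (1).

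We show that the difficult case, that of infinitely many filter updates, never occurs under the assumptions of [9]. Suppose that no radius used so far is below a small number $\delta$. Then every filter entry has $\theta$-value at least of order $\delta^{1+\beta}$, where $\beta\in(0,1)$ is a parameter of the method. A trial point with radius below $2\delta$ that reaches the filter test has $\theta$-value $O(\delta^2)$. It therefore passes that test, and it also passes the sufficient decrease test. So the radius is never halved to a value below $\delta$, and convergence follows in a few lines.

Several ingredients are not ours. The Taylor expansions are those of [9, Appendix], and their use to keep iterates near the central path is standard [2, 11]. Induction on the radius is classical in trust-region theory [1]. Comparing an $O(\Delta^2)$ infeasibility with the least infeasibility in the filter, and the packing argument, come from [3, 5] and are used in [9]. Our contribution is to bound the radii and the filter entries *together*, without assuming that the filter is finite or that the iterates stay away from critical points. A single remainder bound also removes the case distinctions from the step estimates.

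Section 2 recalls the filter. Section 3 describes the step and states the one estimate we need, which is proved in the appendix. Section 4 states the algorithm, and Section 5 proves convergence. Section 6 deals with a point in the wording of the smoothness assumption in [9], and Section 7 concludes. No result from the literature is used in the proofs.

Norms are Euclidean, vector inequalities are componentwise, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$. The problem is

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge 0, \tag{2}$$

with $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ of class $C^2$ on an open set $\Omega\subset\mathbb R^n$.

## 2. The filter

Each point $w$ is assigned a pair $(\theta(w),\theta_g(w))$ of nonnegative numbers, specified in Section 3. One pair *dominates* another if it is no larger in either coordinate.

**Definition 1.** A *filter* $\mathcal F$ is a finite set of pairs. Given $\gamma_{\mathcal F}\in(0,1/2)$, a point $w$ is *acceptable* to $\mathcal F$ if

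$$\max\{\theta^f-\theta(w),\ \theta_g^f-\theta_g(w)\}>\gamma_{\mathcal F}\,\theta^f\quad\text{for all }(\theta^f,\theta_g^f)\in\mathcal F. \tag{3}$$

To *add* $w$ to $\mathcal F$ is to delete the entries dominated by the pair of $w$ and then insert that pair.

In particular, $w$ is acceptable if $\theta(w)<(1-\gamma_{\mathcal F})\theta^f$ for every entry.

## 3. Interior-point framework

### 3.1. Step computation

The construction in this subsection is that of [9]. Fix parameters $\sigma,\gamma,\beta,\eta\in(0,1)$ and $M,\gamma_1,\gamma_2>0$. For $w=(x,y,z)\in\Omega\times\mathbb R^m\times\mathbb R^n$ put

$$\ell(w)=f(x)+h(x)^Ty-x^Tz,\qquad \mu=\frac{x^Tz}{n},\qquad F(w)=\big(\nabla_x\ell(w),\,h(x),\,Xz\big).$$

The KKT conditions for (2) are $F(w)=0$ and $(x,z)\ge0$. The two filter coordinates are

$$\theta(w)=\|h(x)\|+\|Xz-\mu e\|,\qquad \theta_g(w)=\mu+\|\nabla_x\ell(w)\|^2 .$$

The normal step $s^n$ and the tangential step $s^t$ solve

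$$F'(w)s^n=-\begin{pmatrix}0\\ h(x)\\ Xz-\mu e\end{pmatrix},\qquad F'(w)s^t=-\begin{pmatrix}\nabla_x\ell(w)\\ 0\\ (1-\sigma)\mu e\end{pmatrix}. \tag{4}$$

Let $d=\max\{\|s^n\|,\|s^t\|\}$. The trial point with radius $\Delta>0$ is

$$w(\Delta)=w+\alpha^ns^n+\alpha^ts^t,\qquad \alpha^n=\min\Big\{1,\frac{\Delta}{\|s^n\|}\Big\},\qquad \alpha^t=\min\Big\{1,\frac{\Delta}{d}\Big\}, \tag{5}$$

where $\Delta/0=\infty$. Thus $0<\alpha^t\le\alpha^n\le1$. We set $w(0)=w$.

Write $\nabla^2_{xw}\ell$ for the Jacobian of $\nabla_x\ell$ with respect to $w$. For $s=(s_x,s_y,s_z)$, the model of $\theta_g(w+s)$ is

$$q(s)=\mu+\frac{z^Ts_x+x^Ts_z}{n}+\|\nabla_x\ell(w)+\nabla^2_{xw}\ell(w)s\|^2 .$$

The predicted reduction and the reduction ratio are

$$\operatorname{pred}(\Delta)=\theta_g(w)-q(w(\Delta)-w),\qquad \rho(\Delta)=\frac{\theta_g(w)-\theta_g(w(\Delta))}{\operatorname{pred}(\Delta)} .$$

A trial point is considered for acceptance only if $\theta(w)\le\varphi(\Delta)$, where $\varphi$ is the increasing function

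$$\varphi(\Delta)=\Delta\min\{\gamma_1,\gamma_2\Delta^\beta\}.$$

The iterates are confined to the set $\mathcal N$ of points satisfying

$$(x,z)>0,\qquad Xz\ge\gamma\mu e, \tag{6}$$

$$\|h(x)\|+\|\nabla_x\ell(w)\|\le M\mu. \tag{7}$$

The vector $Xz-\mu e$ is the orthogonal projection of $Xz$ onto $e^\perp$. On $\mathcal N$ its norm is therefore at most $\|Xz\|\le n\mu$, and so

$$\theta(w)\le(M+n)\mu,\qquad \mu\le\theta_g(w)\le\mu+M^2\mu^2\qquad(w\in\mathcal N). \tag{8}$$

### 3.2. Step estimates

**Lemma 1.** *Let $B,C,L>0$. There are constants $c,K>0$ and $\bar\Delta\in(0,1]$, depending only on $n,B,C,L$ and the parameters, such that the following hold for every $\Delta>0$ and every $w\in\mathcal N$ with $\mu\le B$ and $\|F'(w)^{-1}\|\le C$.*

*i) $d\le K\mu$ and $\operatorname{pred}(\Delta)\ge c\min\{1,\Delta\}\,\big(\theta(w)+\theta_g(w)\big)$.*

*ii) If $\Delta\le\bar\Delta$, then $w(\Delta)$ satisfies (6).*

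*iii) If $\Delta\le\bar\Delta$ and $F'$ is $L$-Lipschitz on the segment $[w,w(\Delta)]$, then $w(\Delta)$ satisfies (7) and $\rho(\Delta)\ge\eta$. If also $\theta(w)\le\varphi(\Delta)$, then $\theta(w(\Delta))\le K\Delta^2$.*

The proof, a first-order expansion of $F$, is in the appendix.

## 4. The interior-point filter method

The following is Algorithm 1 of [9], with its steps 5–11 collected into three steps. A subscript $k$ refers to the point $w_k$, and we abbreviate $\operatorname{pred}_k=\operatorname{pred}_k(\Delta_k)$ and $\rho_k=\rho_k(\Delta_k)$. The provision in [9] for $\operatorname{pred}_k=0$ is omitted, since Lemma 1.i excludes that case.

**Algorithm 1.**

0. Fix the parameters above and $\nu,\kappa\in(0,1)$. Take $w_0\in\mathcal N$, $\Delta_0^{in}>0$, $\mathcal F=\emptyset$, and $k=0$.

1. Solve (4) at $w_k$.

2. Call $r$ *safe* if $w_k(\Delta)$ satisfies (6) for all $\Delta\in[0,r]$. Pick a safe $\Delta_k'\le\Delta_k^{in}$ that is at least the largest safe number among $\Delta_k^{in},\nu\Delta_k^{in},\nu^2\Delta_k^{in},\dots$

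3. Test $\Delta=\Delta_k',\nu\Delta_k',\nu^2\Delta_k',\dots$ in turn. Let $\Delta_k$ be the first value for which $w_k(\Delta)$ satisfies (7).

4. *Restoration.* If $\theta(w_k)>\varphi(\Delta_k)$, do the following. Add $w_k$ to $\mathcal F$. Obtain from a restoration procedure a point $w_{k+1}\in\mathcal N$ that is acceptable to $\mathcal F$ and has $\theta(w_{k+1})\le\varphi(\Delta_k)$. Put $\Delta_{k+1}^{in}=\Delta_k$, increase $k$, and return to step 1.

5. If $\operatorname{pred}_k<\kappa\theta(w_k)^2$, let $\mathcal F^+$ be $\mathcal F$ with $w_k$ added. Otherwise let $\mathcal F^+=\mathcal F$.

6. *Rejection.* Reject if $w_k(\Delta_k)$ is not acceptable to $\mathcal F^+$, or if both $\operatorname{pred}_k\ge\kappa\theta(w_k)^2$ and $\rho_k<\eta$. In that event put $w_{k+1}=w_k$ and $\Delta_{k+1}'=\Delta_k/2$, keep $\mathcal F$ and the two steps, increase $k$, and return to step 3.

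7. *Acceptance.* Put $\mathcal F=\mathcal F^+$ and $w_{k+1}=w_k(\Delta_k)$. Pick any $\Delta_{k+1}^{in}\ge\Delta_k$, increase $k$, and return to step 1.

Every $w_k$ lies in $\mathcal N$ and is acceptable to the filter in force at the start of iteration $k$. Indeed, this holds for $k=0$, a restoration or an acceptance enforces it for the new point, and a rejection changes neither the point nor the filter. Nothing below depends on whether dominated entries of $\mathcal F^+$ are deleted before or after the test in step 6.

## 5. Global convergence to first-order critical points

As in [9, Section 5], we consider an infinite sequence $\{w_k\}$ generated by Algorithm 1. The restoration procedure is arbitrary, subject to returning a point as specified in step 4.

**Assumption 1.**

- (A1) $\sup_k\|w_k\|<\infty$.
- (A2) $\nabla h$ and $\nabla^2_{xw}\ell$ are Lipschitz continuous on an open set that contains $[w_k,w_k(\Delta)]$ for every $k$ and every radius $\Delta$ tested in step 3 of iteration $k$.
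- (A3) $\sup_k\|F'(w_k)^{-1}\|<\infty$.

These are the assumptions used in [9]; Section 6 discusses the wording of (A2). They provide values of $B$, $L$, and $C$ valid for all $k$, and we take $c,K,\bar\Delta$ from Lemma 1.

Call an index $j$ *marked* if

$$\theta(w_j)>\varphi(\Delta_j)\qquad\text{or}\qquad \operatorname{pred}_j<\kappa\theta(w_j)^2. \tag{9}$$

During iteration $k$, every entry of $\mathcal F$ or $\mathcal F^+$ comes from a marked index $j\le k$.

For small $\delta$ we have $\varphi(\delta)=\gamma_2\delta^{1+\beta}$. Since $1<1+\beta<2$, we can fix $\delta>0$ such that

$$\delta\le\min\{\Delta_0,\ \nu\bar\Delta/2\},\qquad \frac{4K\delta^2}{1-\gamma_{\mathcal F}}\le\varphi(\delta)\le c\delta. \tag{10}$$

**Lemma 2.** *Under Assumption 1, $\Delta_k\ge\delta$ for all $k$, and $\theta(w_k)>\varphi(\delta)$ for all marked $k$.*

*Proof.* We first note that

$$j\text{ marked and }\Delta_j\ge\delta\quad\Longrightarrow\quad\theta(w_j)>\varphi(\delta). \tag{11}$$

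For the first alternative in (9), this holds because $\varphi$ is increasing. For the second, Lemma 1.i gives $c\delta\,\theta(w_j)\le\operatorname{pred}_j<\theta(w_j)^2$, so $\theta(w_j)>c\delta\ge\varphi(\delta)$.

It remains to bound the radii. Suppose that $\Delta_0,\dots,\Delta_k\ge\delta$ and $\Delta_{k+1}<\delta$. By Lemma 1.ii–iii, the tests in steps 2 and 3 can fail only at radii above $\bar\Delta$. Each of these steps therefore either keeps the radius it receives or returns one above $\nu\bar\Delta>\delta$. Restoration and acceptance pass on a radius of at least $\Delta_k$. Hence iteration $k$ is a rejection, and $\Delta_k<2\delta\le\bar\Delta$.

Since step 4 did not call restoration, $\theta(w_k)\le\varphi(\Delta_k)$. Lemma 1.iii, (10), and (11) now give $\rho_k\ge\eta$ and

$$\theta(w_k(\Delta_k))\le4K\delta^2\le(1-\gamma_{\mathcal F})\varphi(\delta)<(1-\gamma_{\mathcal F})\theta^f\quad\text{for all }(\theta^f,\theta^f_g)\in\mathcal F^+. \tag{12}$$

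So neither ground for rejection applies, a contradiction. □

We can now prove the main result, which contains (1).

**Theorem 1.** *Under Assumption 1, Algorithm 1 adds only finitely many iterates to the filter $\mathcal F$, and*

$$\lim_{k\to\infty}\ \big(\theta(w_k)+\theta_g(w_k)\big)=0 .$$

*Proof.* Suppose that additions to $\mathcal F$ occur in iterations $j<k$. An entry is deleted only in favor of one that dominates it. At the start of iteration $k$, the filter therefore has an entry $(\theta^f,\theta^f_g)$ dominating the pair of $w_j$. By Lemma 2, $\theta^f>\varphi(\delta)$. As $w_k$ is acceptable, (3) yields

$$\max\{\theta(w_j)-\theta(w_k),\ \theta_g(w_j)-\theta_g(w_k)\}>\gamma_{\mathcal F}\,\varphi(\delta).$$

Thus the added pairs are at mutual distance more than $\gamma_{\mathcal F}\varphi(\delta)$. By (8) they lie in a bounded subset of $\mathbb R^2$, so there are only finitely many additions.

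After the last addition, every iteration is either a rejection or an acceptance with $\rho_k\ge\eta$. There are infinitely many acceptances, because each rejection at least halves the radius and $\Delta_k\ge\delta$. At each of these acceptances, Lemma 1.i gives

$$\theta_g(w_k)-\theta_g(w_{k+1})\ge\eta\operatorname{pred}_k\ge\eta c\delta\,\big(\theta(w_k)+\theta_g(w_k)\big).$$

Rejections do not move the iterate, so the left-hand sides telescope. Since $\theta_g\ge0$, it follows that $\theta(w_k)+\theta_g(w_k)\to0$ along the acceptances, and hence along the whole sequence. □

The same estimates also describe the final phase of the method.

**Corollary 1.** *Under Assumption 1, $w_{k+1}=w_k+s_k^n+s_k^t$ for all large $k$, and $\mu_{k+1}/\mu_k\to\sigma$. The sequence $\{w_k\}$ converges R-linearly to a point $(x^*,y^*,z^*)$, which is a KKT point of (2) provided that $x^*\in\Omega$.*

*Proof.* By Theorem 1, for large $k$ we have $\theta(w_k)\le\varphi(\delta)\le\varphi(\Delta_k)$ and $d_k\le K\mu_k\le\delta\le\Delta_k$. Then restoration is not called, and

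$$w_k(\Delta_k)=w_k(\delta)=w_k+s^n_k+s^t_k .$$

Lemma 1.iii with $\Delta=\delta$ gives $\rho_k\ge\eta$ and (12), so this point is accepted.

For the full step $s=s_k^n+s_k^t$ we have $\|s\|\le2K\mu_k$. Averaging the last block of (4) gives

$$\mu_{k+1}=\sigma\mu_k+s_x^Ts_z/n=\sigma\mu_k+O(\mu_k^2).$$

Thus $\mu_{k+1}/\mu_k\to\sigma<1$, and the bound $\|w_{k+1}-w_k\|\le2K\mu_k$ gives R-linear convergence. If $x^*\in\Omega$, the KKT conditions follow from Theorem 1 by continuity. □

## 6. The smoothness assumption

In [9], (A2) is worded only for the segments $[w_k,w_k(\Delta_k)]$. Call that version (A2′). However, [9, Lemma 3.iii] applies the Taylor estimates to the other radii tested in step 3 as well, which is why (A2) above includes them. The narrower wording is enough for our proof too, unless the iterates approach the boundary of $\Omega$.

**Proposition 1.** *Assume (A1), (A2′), and (A3).*

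*i) If $\Omega$ contains the closure of $\{x_k\}$, in particular if $\Omega=\mathbb R^n$, then the conclusions of Theorem 1 and Corollary 1 hold.*

*ii) If $\Omega$ contains the open positive orthant, then (1) holds.*

*Proof.* i) Segments other than $[w_k,w_k(\Delta_k)]$ were used only to show that the test in step 3 succeeds at radii below a fixed threshold. Now $F'$ is uniformly continuous on a compact neighborhood of the closure of $\{w_k\}$. The remainders in (17) of the appendix are therefore $o(1)\|s\|=o(1)\,\alpha^t\mu$ as $\Delta\to0$, uniformly in $k$. So (18) holds with $o(1)$ in place of $O(\Delta)$, and it suffices to decrease $\bar\Delta$.

ii) If (1) fails, then $\inf_k\mu_k>0$ by (8). By (6) and (A1), the components $x_{k,i}\ge\gamma\mu_k/z_{k,i}$ are bounded away from zero. Then part i applies and gives a contradiction. □

*Remark 1.* With (A2′) and an arbitrary open set $\Omega$, statement (1) is false, so some such provision is needed in any proof. Take $n=1$, no equality constraints, and $\Omega=\mathbb R\setminus\{1\}$. Let $f(x)=x$ for $x>1$ and $f(x)=3x$ for $x<1$. Take $M=1$ and $(x_0,z_0)=(\sqrt2,1)$, and let $\sigma$, $\nu$, and all $\Delta_k^{in}$ be rational.

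Here $\theta\equiv0$, so restoration is never called. From a point $(x,1)$ with $x>1$, the trial point is $(\max\{x-\Delta,\sigma x\},1)$. Every radius is safe, and every tested point has irrational first coordinate, which therefore lies in $\Omega$. If that coordinate is below $1$, then $|\nabla_x\ell|=2>\mu$ and (7) fails. Hence $z_k=1$ and $\theta_g(w_k)=x_k\in(1,\sqrt2\,]$ for all $k$. Yet (A1) holds, (A2′) holds on $\{x>1\}$, and (A3) holds because the matrices $F'(w_k)$ are bounded and have determinant $1$.

## 7. Concluding remarks

The convergence proof rests on the choice (10). The restoration threshold, of order $\delta^{1+\beta}$, lies between the linearization error, of order $\delta^2$, and the relative predicted reduction, of order $\delta$.

It is asked in [9, Section 7] whether the globalization becomes locally inactive. Corollary 1 shows that it does under Assumption 1, with $\sigma$ fixed as in Algorithm 1. We do not treat variants with $\sigma_k\to0$. The argument also uses (A3) and the fact that $\theta_g$ bounds $\theta$ on $\mathcal N$ up to a constant. We therefore make no claim for degenerate problems or for the objective-based measures of [8].

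## Appendix

*Proof of Lemma 1.* Write $s=w(\Delta)-w$, and mark quantities at $w(\Delta)$ by a superscript $+$. The constants in $O(\cdot)$ depend only on $n,B,C,L$ and the parameters. "Small $\Delta$" means below a threshold with the same dependence. We take $\bar\Delta\le1$ below the finitely many thresholds that occur.

By (4), (7), and (8), we have $\|s^n\|\le C\theta(w)$ and $0<d\le C(M+n)\mu$. By (5), both $\alpha^ns^n$ and $\alpha^ts^t$ have norm at most $\min\{\Delta,d\}=\alpha^td$. Hence

$$\|s\|\le2\Delta,\qquad \|s\|=O(\alpha^t\mu),\qquad\text{and so}\qquad \|s\|^2=O(\Delta\,\alpha^t\mu). \tag{13}$$

The last bound lets a first-order gain of size $\alpha^t\mu$ absorb each remainder, however small $\mu$ is.

Put $\tau=1-(1-\sigma)\alpha^t=(1-\alpha^t)+\sigma\alpha^t$. The last block of (4), and its average over the components, give

$$X^+z^+=(1-\alpha^n)(Xz-\mu e)+\tau\mu e+O(\|s\|^2), \tag{14}$$

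$$\mu^+=\tau\mu+O(\|s\|^2). \tag{15}$$

No smoothness is needed here, since the remainders are the products $s_{x,i}s_{z,i}$ and their mean.

i) The bound on $d$ was shown above. By (4), $q(s)=\tau\mu+(1-\alpha^t)^2\|\nabla_x\ell(w)\|^2\le\tau\theta_g(w)$, that is,

$$\operatorname{pred}(\Delta)\ge(1-\sigma)\alpha^t\theta_g(w). \tag{16}$$

The claim follows because $\alpha^t\ge\min\{1,\Delta\}/\max\{1,C(M+n)B\}$ and, by (8), $\theta(w)+\theta_g(w)\le(M+n+1)\theta_g(w)$.

ii) From (13)–(15), (6), and $\alpha^t\le\alpha^n\le1$ we obtain $\mu^+\ge(\sigma-O(\Delta))\,\alpha^t\mu$ and

$$\begin{aligned}X^+z^+-\gamma\mu^+e&=(1-\alpha^n)(Xz-\gamma\mu e)+(1-\gamma)\big(\alpha^n-(1-\sigma)\alpha^t\big)\mu e+O(\|s\|^2)\\&\ge\big((1-\gamma)\sigma-O(\Delta)\big)\,\alpha^t\mu\,e .\end{aligned}$$

So $X^+z^+\ge\gamma\mu^+e>0$ for all small $\Delta$. In that range no component of $x^+$ or $z^+$ vanishes. These components are continuous in $\Delta$ and positive at $\Delta=0$, so they stay positive.

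iii) By (4) and the Lipschitz condition,

$$h(x^+)=(1-\alpha^n)h(x)+O(\|s\|^2),\qquad \nabla_x\ell(w^+)=(1-\alpha^t)\nabla_x\ell(w)+O(\|s\|^2). \tag{17}$$

By (7), the norms of the two leading terms sum to at most $(1-\alpha^t)M\mu$. With (13) and (15) this gives

$$M\mu^+-\|h(x^+)\|-\|\nabla_x\ell(w^+)\|\ge\big(\sigma M-O(\Delta)\big)\,\alpha^t\mu, \tag{18}$$

so $w^+$ satisfies (7) for small $\Delta$.

Next, $\|\nabla_x\ell(w)\|\le MB$, and $\|s\|=O(1)$ by (13). Thus (15) and (17) yield

$$\theta_g(w^+)-q(s)=O(\|s\|^2)=O(\Delta\,\alpha^t\mu).$$

By (16), $\operatorname{pred}(\Delta)\ge(1-\sigma)\alpha^t\mu$. Hence $\rho(\Delta)=1+O(\Delta)$, which is at least $\eta$ for small $\Delta$.

Finally, let $\theta(w)\le\varphi(\Delta)$. For small $\Delta$ we have $\|s^n\|\le C\gamma_2\Delta^{1+\beta}\le\Delta$, so $\alpha^n=1$. Then (14), (15), and (17) give $\theta(w^+)=O(\|s\|^2)=O(\Delta^2)$. □
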